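# A Short Proof That Nearest Neighbor Imputation on One Covariate Preserves the Asymptotic Normality of a Survey Mean

Claude

*Autonomous unpublished manuscript*

**Abstract:** Shao and Wang (2008) stated a central limit theorem for the survey-weighted mean after nearest neighbor imputation (NNI). We give a short proof, based on runs of nonrespondents, under their model and their conditions on the weights. In that model, units are i.i.d. within imputation classes, the covariate is scalar and bounded with a continuous density, response is unconfounded with a continuous positive probability, the regression function is Lipschitz, and sampling is noninformative. Two moments replace their eight. An example shows that their statement needs a correction, because its conditions do not imply normality even under full response. We prove that, under these conditions, the NNI mean is asymptotically normal if and only if the full-response mean is, with an explicit increase in variance. This yields their conclusion in every case in which it is true.

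*Key words and phrases:* Efron–Stein inequality, hot deck, martingale, matching, runs.

## 1. Introduction

Suppose that a scalar covariate $x$ is recorded for each of $n$ sampled units, while the variable of interest $y$ is recorded only for some of them, the respondents. Nearest neighbor imputation (NNI) gives each nonrespondent the $y$-value of the respondent with the closest covariate. We call that respondent the donor, and the nonrespondent a recipient. A donor may have several recipients, so the completed data are dependent, and this dependence affects the limiting variance of their mean.

Chen and Shao (2000, 2001) studied consistency and variance estimation for the weighted NNI mean $\hat\mu$. The main result of Shao and Wang (2008), their Theorem 1, asserts that

$$\sqrt n(\hat\mu-\mu)/\sigma\to_d N(0,1)\tag{1}$$

for some $\sigma>0$, where $\mu$ is the superpopulation mean. It assumes the conditions of Section 2 below and $E(y^8)<\infty$. Their proof splits $\hat\mu-\mu$ into six terms, combines five nested limit theorems, and is preceded by a lemma on powers of the donor selection probabilities. The details are deferred to a companion manuscript, which we have not seen.

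The closest other work concerns matching estimators with equal weights. Abadie and Imbens (2006) gave a three-term decomposition, a central limit theorem with a random normalizer, and the limiting variance for a scalar covariate. Abadie and Imbens (2012) introduced a martingale representation, and Abadie and Imbens (2016) treated matching on a propensity score. Chen and Han (2026) proved, in any dimension, that the normalizer converges, computing its limit from moments of Voronoi cells. They assume a covariate density bounded away from zero, a Lipschitz conditional variance, and bounded conditional fourth moments.

For survey weights, Yang and Kim (2019) give a brief argument that assumes asymptotic normality under full response. In its arXiv version, the moment and distance bounds are quoted from Abadie and Imbens (2006), and convergence of the conditional variance is presupposed.

Our aim is a short proof that supplies all of these steps. We borrow the decomposition and the martingale from Abadie and Imbens. The use of the Efron–Stein inequality for nearest neighbor sums is also known (see, e.g., Devroye, Györfi, Lugosi and Walk (2018)). The main simplification is an observation that we have not seen elsewhere: if the distance from a donor to every nonrespondent is doubled, then its recipients become exactly the two runs of nonrespondents adjacent to it. The calculations with cells and selection probabilities then reduce to the mean and variance of a geometric distribution. After fixing notation in Section 2, we use this in Section 3 to prove a limit theorem for nonrandom weights.

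The sampling design enters in Section 4, and here the original statement must be corrected. Shao and Wang obtain asymptotic normality of the sum of the weights (their display (6)) from Liapunov's theorem. Their conditions do not supply the independence that this requires, and Example 1 satisfies all of their hypotheses while violating (1). Theorem 2 shows that, under their hypotheses with only two moments, (1) holds exactly when the mean without nonresponse is asymptotically normal. Corollary 1 checks this for designs with the properties used in their proof, and for two standard designs. The last section compares the arguments.

## 2. Notation and Assumption

The framework is that of Shao and Wang (2008). A population of $M$ units consists of a fixed number $K$ of imputation classes $\mathcal P_k$, of sizes $M_k$. The sample is $\mathcal S$, the weight $w_i$ is $1/P(i\in\mathcal S)$, and $\mathcal S_k=\mathcal S\cap\mathcal P_k$ has size $n_k$, with $n=\sum_kn_k$. We also allow $|\mathcal S_k|$ to be random, provided $|\mathcal S_k|/n_k\to_p1$ for nonrandom $n_k$. Limits are taken along a sequence of populations, indexed by $\nu$, in which every $n_k\to\infty$.

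Put $\hat M_k=\sum_{i\in\mathcal S_k}w_i$. The conditions on the weights are that, for some constants $b_0,b_1$ and every $k$,

$$\max_{i\in\mathcal P_k}n_kw_i/M_k\le b_0,\tag{2}$$

$$n_k\operatorname{Var}(\hat M_k/M_k)\le b_1.\tag{3}$$

Since $E(\hat M_k)=M_k$, condition (3) gives $\hat M_k/M_k\to_p1$. Let $a_i=1$ if unit $i$ responds and $a_i=0$ otherwise.

**Assumption A.** The triples $(x_i,y_i,a_i)$ are independent of each other and of $\mathcal S$. Those in class $k$ share a distribution, not depending on $\nu$, under which $a$ and $y$ are independent given $x$. A donor is always taken from the recipient's own class.

**Assumption B.** The covariate lies in a bounded interval $[x_-,x_+]$. On this interval, for each $k$, the response probability $\pi_k(x)=P(a=1|x,k)$ is continuous and positive, $x$ has a continuous density $f_k$, and $\mu_k(x)=E(y|x,k)$ is Lipschitz.

Shao and Wang assume continuous densities given $a$, and $f_k$ is their mixture. Ties between distances have probability zero and are ignored.

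Let $d_{ij}=1$ if $i$ is the sampled respondent nearest to $j$ in the class of $j$, and $d_{ij}=0$ otherwise. A respondent is nearest to itself, so the observed or imputed value of unit $j$ is $\tilde y_j=\sum_id_{ij}y_i$. In a class with no sampled respondent, an event whose probability tends to zero, all $d_{ij}$ are zero. With $\mu_k=E(y|k)$, the parameter is $\mu=\sum_kM_k\mu_k/M$. Its estimators after NNI and under full response are

$$\hat\mu=\frac1M\sum_{i\in\mathcal S}w_i\tilde y_i,\qquad \hat\mu_0=\frac1M\sum_{i\in\mathcal S}w_iy_i .$$

The effect of imputation in class $k$ will be measured by

$$\gamma_k=E\{h(\pi_k(x))\operatorname{Var}(y|x,k)\,|\,k\},\qquad h(\pi)=\frac{(1-\pi)(3+\pi)}{2\pi}.\tag{4}$$

We drop $k$ when $K=1$, and write $\iota=\sqrt{-1}$. Beyond textbook facts, we use two general results.

*Martingale central limit theorem* (McLeish (1974, Theorem 2.3)). If $\xi_{ni}$ is a martingale difference array with $E\max_i\xi_{ni}^2\to0$ and $\sum_i\xi_{ni}^2\to_p\tau^2$, a positive constant, then $\sum_i\xi_{ni}\to_dN(0,\tau^2)$.

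*Efron–Stein inequality* (Efron and Stein (1981) and Steele (1986)). Let $V$ be a square integrable function of $n$ i.i.d. arguments, and let $V^{(j)}$ be its value when the $j$th argument is replaced by an independent copy. Then $\operatorname{Var}(V)\le\frac12\sum_jE(V-V^{(j)})^2$.

## 3. Means with Nonrandom Weights

In this section there is one class and the sample is $\{1,\dots,n\}$. Let $m_i=\sum_jd_{ij}$ be the number of times that $y_i$ is used in the completed data.

**Lemma 1.** *Under Assumptions A–B with $K=1$, the following hold.*

*(i) $E(m_i^4|x_i,y_i,a_i)\le C$ for a constant $C$ not depending on $n$.*

*(ii) Almost surely, $E(m_1|x_1)\to1$ and $E\{m_1(m_1-1)|x_1\}\to h(\pi(x_1))$.*

**Proof.** (i) No respondent lies between a donor and its recipient. Hence, if $m_i\ge2l$, the $l$ units next to $x_i$ on one of its two sides are all nonrespondents. Given $y_i$, $a_i$ and all the covariates, the other units fail to respond independently, each with probability at most $\theta=1-\min_x\pi(x)<1$. Thus $P(m_i\ge2l|x_i,y_i,a_i)\le2\theta^l$ for all $l\ge1$, which proves (i).

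(ii) Condition on $a_1=1$ and $x_1=x$, where $x$ is an interior point with $f(x)>0$, and write $p=\pi(x)$. Double the distances to the nonrespondents by setting

$$z_j=(2-a_j)(x_j-x),\qquad j\ge2 .$$

A nonrespondent $j$ has donor 1 exactly when no respondent lies strictly between $x$ and $2x_j-x$, that is, when no respondent has its $z$-value strictly between $0$ and $z_j$. Therefore

$$m_1=1+R_-+R_+,$$

where $R_-$ and $R_+$ are the lengths of the runs of nonrespondents immediately to the left and right of $0$ in the $z$-ordering.

The pairs $(z_j,a_j)$ are i.i.d., with joint density

$$g_1(z)=\pi(x+z)f(x+z),\qquad g_0(z)=\tfrac12\{1-\pi(x+z/2)\}f(x+z/2)$$

for $a=1$ and $a=0$, respectively. Given all the $z_j$, the units therefore fail to respond independently, with probabilities $\rho(z_j)$, where $\rho=g_0/(g_0+g_1)$. The function $\rho$ is continuous at $0$, and $\rho(0)=(1-p)/(1+p)$. Since $g_0+g_1$ is positive near $0$, any fixed number of the $z_j$ nearest to $0$ on each side tend to $0$ in probability. By bounded convergence,

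$$P(R_-\ge l,\ R_+\ge l')\to\rho(0)^{l+l'},\qquad l,l'\ge0 .$$

So the two runs converge in distribution to independent geometric variables, each with mean $(1-p)/(2p)$ and variance $(1-p^2)/(4p^2)$. By (i), the first two moments converge too. The conditional mean of $m_1$ thus tends to $1/p$, and that of $m_1(m_1-1)$ to

$$\frac{1-p^2}{2p^2}+\frac1{p^2}-\frac1p=\frac{h(p)}p .$$

As $m_1=0$ when $a_1=0$, multiplying by $p$ gives (ii). ∎

Part (ii) says that, in the limit, each $y$-value is used once on average, and that $h$ counts the pairs of units sharing a value. These pairs produce the term $\gamma$ in the next result.

**Theorem 1.** *Suppose that Assumptions A–B hold with $K=1$ and that $E(y^2)<\infty$. For every fixed $b$, uniformly over nonrandom $u_1,\dots,u_n\in[-b,b]$,*

$$E\exp\Big\{\frac{\iota}{\sqrt n}\sum_ju_j(\tilde y_j-\mu)\Big\}-\exp\Big\{-\frac{\operatorname{Var}(y)}{2n}\sum_ju_j^2-\frac\gamma2\Big(\frac1n\sum_ju_j\Big)^2\Big\}\to0 .\tag{5}$$

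**Proof.** By passing to subsequences, it suffices to take weights with $n^{-1}\sum_ju_j\to\alpha$ and $n^{-1}\sum_ju_j^2\to\beta$, and to show that $n^{-1/2}\sum_ju_j(\tilde y_j-\mu)\to_dN(0,\tau^2)$, where $\tau^2=\beta\operatorname{Var}(y)+\alpha^2\gamma$.

Let $e_i=y_i-\mu(x_i)$ and $W_i=\sum_jd_{ij}u_j$, so that $|W_i|\le bm_i$. If there is at least one respondent, then

$$n^{-1/2}\sum_ju_j(\tilde y_j-\mu)=Q_1+Q_2+Q_3,$$

where

$$Q_1=\frac1{\sqrt n}\sum_iu_i\{\mu(x_i)-\mu\},\quad Q_2=\frac1{\sqrt n}\sum_iW_ie_i,\quad Q_3=\frac1{\sqrt n}\sum_{i,j}d_{ij}u_j\{\mu(x_i)-\mu(x_j)\}.$$

*The bias.* The points of $[x_-,x_+]$ whose nearest respondent is $i$ form an interval, and the lengths of these intervals add up to $x_+-x_-$. Hence, with $L$ the Lipschitz constant of $\mu(\cdot)$,

$$|Q_3|\le bL(x_+-x_-)\,n^{-1/2}\max_im_i .$$

Lemma 1(i) gives $E\max_im_i\le(Cn)^{1/4}$, so $Q_3\to_p0$.

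*The mean of the sum of squares.* Put $Z_i=W_i^2e_i^2$ and $V=n^{-1}\sum_iZ_i$. Then $nV=\sum_{j,l}u_ju_lG_{jl}$ with $G_{jl}=\sum_id_{ij}d_{il}e_i^2$, and

$$\sum_jG_{jj}=\sum_im_ie_i^2,\qquad\sum_{j\ne l}G_{jl}=\sum_im_i(m_i-1)e_i^2 .$$

By symmetry, $E(G_{jl})$ depends only on whether $j=l$. Consequently,

$$E(V)=\frac{\sum_ju_j^2}{n}E(m_1e_1^2)+\frac{\sum_{j\ne l}u_ju_l}{n(n-1)}E\{m_1(m_1-1)e_1^2\}\to\beta E\{\operatorname{Var}(y|x)\}+\alpha^2\gamma .\tag{6}$$

For the limit, condition on all the $(x_j,a_j)$, which replaces $e_1^2$ by $\operatorname{Var}(y_1|x_1)$ under Assumption A, and then use Lemma 1 and dominated convergence.

*Concentration.* For $c>0$, conditioning on $(x_i,y_i,a_i)$ and using Lemma 1(i) gives

$$E(Z_i1_{\{Z_i>c\}})\le E\min(Z_i,Z_i^2/c)\le C\,E\min(b^2e_1^2,\ b^4e_1^4/c)=:\eta(c),\tag{7}$$

and $\eta(c)\to0$ as $c\to\infty$ by dominated convergence. Let $V_c=n^{-1}\sum_i\min(Z_i,c)$.

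Deleting a nonrespondent changes only the $Z_i$ of its donor. Deleting a respondent removes its own term and changes only those of the next respondent on each side. Replacing a unit is a deletion followed by an insertion, so it changes $V_c$ by at most $6c/n$. The Efron–Stein inequality gives $\operatorname{Var}(V_c)\le18c^2/n$. With (7), we obtain

$$E|V-E(V)|\le2\eta(c)+(18c^2/n)^{1/2},\qquad E\max_iZ_i/n\le c/n+\eta(c).\tag{8}$$

Letting $n\to\infty$ and then $c\to\infty$ shows that both left sides tend to zero.

*The limit.* Reveal $(x_1,a_1),\dots,(x_n,a_n)$ one at a time, and then $y_1,\dots,y_n$. The $W_i$ are known after $n$ steps, and $E(e_i|x_i,a_i)=0$. Thus the $2n$ summands of $Q_1+Q_2$ are martingale differences. The first $n$ are independent and uniformly $O(n^{-1/2})$, so by Chebyshev's inequality their sum of squares tends in probability to $\beta\operatorname{Var}\{\mu(x)\}$. The sum of squares of the last $n$ is $V$. By (6) and (8), the total tends in probability to $\tau^2$, and the largest square has mean tending to zero.

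If $\tau>0$, the martingale central limit theorem completes the proof. If $\tau=0$, then $E(Q_1+Q_2)^2\to0$ by (6). ∎

When all $u_j=1$, the variance is $\operatorname{Var}\{\mu(x)\}+E[\{3/(2\pi(x))-\pi(x)/2\}\operatorname{Var}(y|x)]$. The coefficient of $\operatorname{Var}(y|x)$ agrees with that in Abadie and Imbens (2006, Theorem 5) for one match.

## 4. Means under a Sampling Design

It remains to average over the sample. Define

$$\lambda_k=\frac{nM_k^2}{n_kM^2},\qquad\Gamma=\sum_k\lambda_k\gamma_k .$$

The normalizers $\sigma$ and $\sigma_0$ below are nonrandom. They may be constants or may depend on $\nu$, since (2)–(3) do not force variances to converge.

**Theorem 2.** *Suppose that Assumptions A–B and conditions (2)–(3) hold, and that $E(y^2|k)<\infty$ for every $k$. If*

$$\sqrt n(\hat\mu_0-\mu)/\sigma_0\to_dN(0,1)\tag{9}$$

*for some $\sigma_0>0$, then (1) holds with $\sigma^2=\sigma_0^2+\Gamma$. Conversely, if (1) holds for some $\sigma>0$, then $\sigma_0^2=\sigma^2-\Gamma$ is eventually positive and (9) holds. Both limits are with respect to sampling and the superpopulation jointly.*

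**Proof.** Let $T=\sqrt n(\hat\mu-\mu)$ and $T_0=\sqrt n(\hat\mu_0-\mu)$. The mean and variance of $T_0$ given $\mathcal S$ are

$$D=\frac{\sqrt n}M\sum_k\mu_k(\hat M_k-M_k),\qquad v=\frac n{M^2}\sum_k\operatorname{Var}(y|k)\sum_{i\in\mathcal S_k}w_i^2 ,$$

and

$$T=D+\sum_k\frac{\sqrt n}M\sum_{i\in\mathcal S_k}w_i(\tilde y_i-\mu_k).$$

A class with $\operatorname{Var}(y|k)=0$ contributes nothing to the last sum once it has a respondent, so we omit such classes from that sum. Put $s^2=\sum_k\lambda_k\operatorname{Var}(y|k)$. If $s=0$, then $\Gamma=0$ and $P(T=T_0)\to1$, and there is nothing to prove. Assume $s>0$, and note that $\Gamma=O(s^2)$.

Let $t=O(1/s)$ be a real sequence. Given $\mathcal S$, the classes are independent, and we apply Theorem 1 to class $k$ with $u_i=t(n|\mathcal S_k|)^{1/2}w_i/M$. By (2), $u_i^2\le b_0^2t^2\lambda_k|\mathcal S_k|/n_k$, which is below a fixed constant with probability tending to one. The square of the average of the $u_i$ is $t^2n\hat M_k^2/(|\mathcal S_k|M^2)=t^2\lambda_k+o_p(1)$. Hence

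$$E(e^{\iota tT}|\mathcal S)=\exp\{\iota tD-t^2(v+\Gamma)/2\}+o_p(1).$$

The same holds for $T_0$ with $\Gamma$ replaced by $0$, since this is the case $\pi_k\equiv1$. Writing $\psi(t)=E\exp(\iota tD-t^2v/2)$ and taking expectations, we find

$$Ee^{\iota tT}=e^{-t^2\Gamma/2}\psi(t)+o(1),\qquad Ee^{\iota tT_0}=\psi(t)+o(1).\tag{10}$$

Only the scale remains to be checked. Since $\sum_{i\in\mathcal S_k}w_i^2\ge\hat M_k^2/|\mathcal S_k|$,

$$v\ge s^2\{1+o_p(1)\},\qquad\text{and so}\qquad|\psi(1/s)|\le e^{-1/2}+o(1).\tag{11}$$

Convergence of characteristic functions is uniform on bounded sets. Thus (1) is equivalent to $Ee^{\iota tT}-e^{-t^2\sigma^2/2}\to0$ for all $t=O(1/\sigma)$, and (9) has the same form with $T_0$ and $\sigma_0$.

Suppose that either holds, with $\sigma^2=\sigma_0^2+\Gamma$. If $\sigma_0^2\le s^2/2$ along a subsequence, we may take $t=1/s$ there. Then (10) gives $|\psi(1/s)|\ge e^{-1/4}+o(1)$, contrary to (11). So $\sigma_0^2>s^2/2$ eventually. The conditions $t=O(1/\sigma)$ and $t=O(1/\sigma_0)$ are therefore the same, and they imply that $t=O(1/s)$ and that $t^2\Gamma$ is bounded. By (10), each of (1) and (9) now implies the other. ∎

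Condition (9) involves neither nonresponse nor imputation. Case (i) below collects the design properties on which the proof of Shao and Wang draws: it takes the classes to be independent, uses their display (6), and treats variances given $\mathcal S$ as nonrandom in the limit.

**Corollary 1.** *Suppose that Assumptions A–B and (2)–(3) hold, that every $E(y^2|k)$ is finite, and that some $\operatorname{Var}(y|k)$ is positive. Then (1) holds with $\sigma^2=n\operatorname{Var}(\hat\mu_0)+\Gamma$ in each of the following cases.*

*(i) The $\hat M_k$ are independent, each is constant or asymptotically $N(0,1)$ after standardization by its mean and variance, and $v/E(v)\to_p1$.*

*(ii) The design is stratified simple random sampling, and each class is a union of strata.*

*(iii) Units are selected independently, $n_k=E|\mathcal S_k|$, and every $\operatorname{Var}(y|k)$ is positive.*

**Proof.** Take $\sigma_0^2=\operatorname{Var}(T_0)=\operatorname{Var}(D)+E(v)$. By (11), $E(v)\ge s^2\{1+o(1)\}$, so (10) applies to $t=O(1/\sigma_0)$. Hence (9) follows if $v/E(v)\to_p1$ and $Ee^{\iota tD}-e^{-t^2\operatorname{Var}(D)/2}\to0$ for such $t$.

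Both are immediate in case (i). Case (ii) falls under (i), because $v$ and the $\hat M_k$ are nonrandom. In case (iii), (2) gives $\sqrt nw_i/M\le b_0(\lambda_k/n_k)^{1/2}=o(s)$. So $tD$ is a sum of independent, centered, uniformly $o(1)$ terms with bounded total variance, and Liapunov's theorem applies. Also $v$ is a sum of independent nonnegative terms that are uniformly $o(s^2)$, whence $\operatorname{Var}(v)\le o(s^2)E(v)=o(\{E(v)\}^2)$. ∎

If $\sigma$ has a finite positive limit, that constant can replace it in (1). Finally, we show that (9) is not automatic.

**Example 1.** Let $K=1$, and take any superpopulation satisfying Assumptions A–B with $y$ bounded, $\operatorname{Var}(y)>0$ and $\mu\ne0$. Let $n=9\nu^2$ and $M=2n$, and split the population into halves. Choose $\varepsilon=\pm1$ by a fair coin, and draw simple random samples of sizes $n/3+\varepsilon\sqrt n$ and $2n/3-\varepsilon\sqrt n$ from the two halves.

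The weights are $3$ and $3/2$, and $\sqrt n(\hat M/M-1)=3\varepsilon/4$. So (2)–(3) hold with $b_0=3/2$ and $b_1=9/16$. Here $D=3\mu\varepsilon/4$ and $v\to9\operatorname{Var}(y)/8$, and (10) gives

$$Ee^{\iota tT}\to\cos(3\mu t/4)\exp\big[-t^2\{9\operatorname{Var}(y)/8+\gamma\}/2\big].$$

This function has zeros, so the limiting distribution is neither degenerate nor normal. By the convergence of types theorem, (1) fails for every choice of $\sigma$.

## 5. Discussion

Shao and Wang (2008) first average over the covariates of the nonrespondents. This introduces the donor selection probabilities, whose powers must then be analyzed, and it separates the sources of randomness into five limit theorems. Keeping the counts $m_i$ avoids both complications. The count is governed by two runs of independent trials, and one martingale covers all the randomness given the sample.

A single bound, Lemma 1(i), then controls the bias, the truncation and the largest martingale difference. No estimate of individual matching distances is required. For the same reason, the proof needs no lower bound on the covariate density, no smoothness of $\operatorname{Var}(y|x)$, and no moment of $y$ beyond the second.

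The argument depends on the ordering of the line and on independence between units, so it does not cover multivariate covariates or dependence within clusters. We have not reproved the results of Shao and Wang on variance estimation and quantiles.
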